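# Learning the structure of open quantum systems without exhaustive search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis, Tang and Wright learn an $n$-qubit, $k$-local Lindbladian of unknown structure to error $\varepsilon$ with total evolution time $O(gd^2\log(n)/\varepsilon^2)$, where $g$ is the single-site energy and $d$ is the approximate degree. Their classical runtime scales as $n^k$, and they leave open whether $n^2$ is possible without quantum control. We show that the exponent of $n$ need not depend on $k$.

With the same hypotheses, accuracy, total evolution time and number of non-adaptive Pauli experiments, classical time $n^{3+\nu}\operatorname{poly}(gd/\varepsilon)$ suffices for any fixed $\nu>0$. The time resolution changes only by a factor $O(\log^2(2d))$. With more and shorter experiments, and still the same total evolution time, the dependence on $n$ drops to $\widetilde O(n^2)$. For Hamiltonians it drops to $n^{1+\nu}$ with no loss in any quantum resource. We also prove that $\Omega(g^2d^2\log(1+n/d^2)/\varepsilon^2)$ experiments are necessary, which is tight jointly in all four parameters when $d\le n^{1/2-\Omega(1)}$.

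## 1 Introduction

A local open quantum system can be learned from a number of experiments that is logarithmic in its size. When the interaction graph is unknown, however, the algorithms that achieve this go on to examine every set of $k$ qubits. Both the data and the answer have size nearly linear in $n$, and yet passing from one to the other takes time $n^k$. This paper removes that search.

A Lindbladian on $n$ qubits is a map
$$
\mathcal L(\rho)=\frac12\sum_{P\ne I}\alpha_P[P,\rho]+\sum_{P,Q\neq I}D_{P,Q}\Big(P\rho Q-\frac12\{QP,\rho\}\Big),\tag{1.1}
$$
where $P,Q$ are Paulis, $\alpha$ is imaginary and $D$ is positive semidefinite. Write $S_P$ for the support of $P$. The coefficient $\alpha_P$ has support $S_P$, and $D_{P,Q}$ has support $S_P\cup S_Q$. We call $\mathcal L$ *$k$-local* if every nonzero coefficient has support of size at most $k$.

The task is to estimate $(\alpha,D)$ from *Pauli experiments*. Each one prepares a product of Pauli eigenstates, applies $e^{s\mathcal L}$ once, and measures every qubit in a Pauli basis.

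### 1.1 Results

We use the parameters of Lewis, Tang and Wright [LTW26]. The norm $\|\mathcal L\|_{B_1}$ is the maximum, over qubits $i$, of the total magnitude of the coefficients whose support contains $i$. The degree is the maximum number of such nonzero coefficients. The approximate degree $\deg_\eta(\mathcal L)$ is the least degree of a coefficient vector at $B_1$-distance less than $\eta$ from $\mathcal L$. Throughout,
$$M=gd/\varepsilon,$$
and $\widetilde O$ hides powers of $\log(nM)$.

**Theorem 1.1 (Learning without exhaustive search).** *Fix $k$ and $\nu>0$. Let $0<\varepsilon<g$ and $d\ge1$. Let $\mathcal L$ be a $k$-local Lindbladian of unknown structure, with known bounds $\|\mathcal L\|_{B_1}\le g$ and $\deg_{\varepsilon/(100\cdot16^k)}(\mathcal L)\le d$. There is a non-adaptive algorithm with the following guarantees.*

1. *(Accuracy) With probability $0.99$, its estimates satisfy $\|\widehat{\mathcal L}-\mathcal L\|_{B_1}\le\varepsilon$.*
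2. *(Evolution time) Its total evolution time is $O(gd^2\log(n)/\varepsilon^2)$.*
3. *(Time resolution) Every evolution has duration $\Omega(1/(g\log^2(2d)))$.*
4. *(Quantum measurements) It performs $O(g^2d^2\log(n)/\varepsilon^2)$ Pauli experiments.*
5. *(Classical overhead) Its classical runtime is $\widetilde O(n^{3+\nu}M^6)$.*

The hypotheses and items 1, 2 and 4 are those of [LTW26, Theorem 1.1], whose runtime is $\widetilde O(n^kM^2)$. In item 5, no exponent depends on $k$. The price is a larger power of $M$ and, when $d$ is unbounded, the factor $\log^2(2d)$ in item 3. The same proof gives other trade-offs.

**Theorem 1.2 (Variants).** *Under the same hypotheses, and for any fixed $\beta\in(0,1]$, the same accuracy is achieved non-adaptively with each of the following sets of resources. Variant (c) assumes a given list of $O(n)$ sets of size at most $k$ that includes the support of every nonzero $D_{P,Q}$.*

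| | Classical runtime | Total evolution time | Experiments | Resolution |
|---|---|---|---|---|
| (a) | $\widetilde O(n^{3+\nu}M^6)$ | $O(gd^{2+\beta}\log(n)/\varepsilon^2)$ | $O(d^\beta M^2\log n)$ | $\Theta(1/g)$ |
| (b) | $\widetilde O(n^2M^6)$ | $O(gd^2\log(n)/\varepsilon^2)$ | $O(M^4\log n)$ | $\Omega(1/(gM^2))$ |
| (c) | $\widetilde O(n^{1+\nu}M^4)$ | $O(gd^2\log(n)/\varepsilon^2)$ | $O(M^2\log n)$ | $\Theta(1/g)$ |
| (d) | $\widetilde O(n^kM^2)$ | $O(gd^2\log(n)/\varepsilon^2)$ | $O(M^2\log n)$ | $\Theta(1/g)$ |

Variant (b) attains quadratic runtime without quantum control. Variant (c) covers Hamiltonians of unknown structure, with or without single-qubit noise. Variant (d) is the statement of [LTW26], up to logarithms in the runtime. We include it for the reason given in Remark 4.2.

We also determine the number of experiments needed.

**Theorem 1.3 (Lower bound).** *Let $2\le d\le n$ be integers and let $0<\varepsilon\le g/6$. Suppose an algorithm learns every $2$-local Lindbladian with degree at most $d$ and $\|\mathcal L\|_{B_1}\le g$, to entrywise error $\varepsilon$ with probability $0.99$, using at most $N$ calls to the dynamics. Then*
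$$N=\Omega\Big(\frac{g^2d^2}{\varepsilon^2}\log\Big(1+\frac n{d^2}\Big)\Big).$$
*The algorithm may use ancillas, quantum memory, control between calls, and any durations chosen adaptively from its classical record.*

For $d\le n^{1/2-\Omega(1)}$, item 4 of Theorem 1.1 is therefore optimal up to a constant. In the same range, time resolution $\Omega(1/g)$ forces total evolution time $\Omega(gd^2\log(n)/\varepsilon^2)$.

Finally, Proposition 6.1 gives evidence that the extra cost in variant (b) is hard to avoid. Already for $k=3$ and $d=10$, a learner using $o(M^4)$ Pauli experiments at resolution $\Omega(1/g)$ must be able to find three correlated bits among $n$ pairwise independent ones.

### 1.2 Technical overview

**Inputs and outputs.** A Pauli experiment gives access to entries $\operatorname{tr}(Oe^{t\mathcal L}(R))$, with an output Pauli $O$ and an input Pauli $R$. We control the input, so for a fixed $O$ the large entries can be located by a sparse Fourier transform. We do not control the output. Searching over $O$ resembles searching for a noisy parity, and this is the main difficulty.

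**Positivity limits the outputs.** Call a set of qubits *heavy* if jumps act on all of its qubits at a noticeable rate. Heavy sets are few and closed under taking subsets, so they can be found one qubit at a time.

Suppose the support of $O$ splits into two sets that are not heavy. We show that the generator's coefficients with output $O$ are then determined, up to a small error, by coefficients with smaller outputs. A set with no such split is a union of two heavy sets and one more qubit. This leaves about $n^3$ outputs, whatever $k$ is.

**Keeping the evolution time.** Two further steps avoid logarithmic losses. We recover the coefficients by an iteration on *cumulants* of the channel at a single time $\Theta(1/g)$. We estimate jump rates by extrapolating only the difference between the data and the current model, so polynomials of degree $O(\log 2d)$ suffice.

### 1.3 Related work

**Hamiltonian learning.** Haah, Kothari and Tang [HKT24] introduced the combination of cluster expansions with iterative inversion. Bakshi, Liu, Moitra and Tang [BLMT24] learn unknown structure in time quadratic in $n$, using quantum control and a Goldreich–Levin-type search.

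**Local Lindbladians.** The closest work is [LTW26]. We take from it the problem formulation, the idea of a thresholded iteration, and Monte Carlo evaluation of the series. Its lower bound on total evolution time, $\Omega(gd^2/(\varepsilon^2\log d))$, holds at every resolution but lacks the factor $\log n$. Related guarantees appear in [ACG+26, MBSR26], with post-processing of order $n^k$, and in [SZYW26] for a known dictionary of terms.

**General Lindbladians.** The works [IRG+26, ZG26, CY26] do not assume locality. They use positivity and same-basis flip statistics to locate dissipative terms, as we do. On extensive local systems their evolution time is polynomial in $n$. For example, Chen and Yu [CY26] use global Clifford probes, evolution time $\widetilde O(\Lambda/\varepsilon^2)$ and classical time $\widetilde O(n^3\Lambda^{10}/\varepsilon^{10})$, where $\Lambda$ can be of order $ng$.

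**Other tools.** Flip statistics were used for Pauli channels in [FO21], and interpolation in time for generator learning in [SMD+24]. Lemma 5.1 adapts standard sparse Fourier methods [GL89, AZKK19, EKAR23]. We also use level-wise set search [AS94] and soft thresholding [DJ94]. Theorem 1.3 uses Ingster's second-moment method, and its rate parallels that for sparse linear functionals [CCT17].

### 1.4 Discussion

We leave three questions open.

1. Can the factor $\log^2(2d)$ in Theorem 1.1 be removed at no cost?
2. How far can the power of $M$ in the runtime be reduced?
3. Is total evolution time $\Omega(gd^2\log(n)/\varepsilon^2)$ necessary even with arbitrarily fast control?

## 2 Preliminaries

We assume $n\ge2$. Constants $C,c>0$ depend only on $k,\nu,\beta$ and may change from line to line. We write $\overline{\operatorname{tr}}$ for the normalized trace and $[\cdot]$ for an indicator. The Pauli $P_B$ agrees with $P$ on $B$ and is the identity elsewhere. Adjoints are defined by $\operatorname{tr}(X\Psi(Y))=\operatorname{tr}(\Psi^\dagger(X)Y)$.

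Arithmetic has unit cost, and Paulis and vectors are stored sparsely. As in [LTW26], the estimate $\widehat D$ need not be positive semidefinite.

### 2.1 Coordinates for Lindbladians

A *label* is a pair of Paulis $a=(O,R)$ with $O\ne I$ whose support $S_a=S_O\cup S_R$ has size at most $k$. Its *output support* is $V_a=S_O$. Define a linear map $E_a$ by its action on Paulis:
$$E_a(Q)=[Q_{S_a}=O]\;R\,Q_{[n]\setminus S_a}.$$
Thus $E_a$ rewrites $O$ to $R$ on $S_a$ and annihilates Paulis that do not match. For a vector $x$ indexed by labels, put
$$\mathcal G_x=\sum_ax_aE_a,\qquad \|x\|=\max_i\sum_{a:\,i\in S_a}|x_a|.$$

On one-qubit superoperators, define $c_{II}(\Psi)=\overline{\operatorname{tr}}\,\Psi(I)$ and, for $(O,R)\neq(I,I)$,
$$c_{OR}(\Psi)=\overline{\operatorname{tr}}(O\Psi(R))-[O=R]\,\overline{\operatorname{tr}}\,\Psi(I).$$

**Lemma 2.1 (Change of coordinates).** *The equation $\mathcal L^\dagger=\mathcal G_x$ defines a linear bijection between $k$-local complex coefficient vectors $(\alpha,D)$ and complex vectors $x$. A coefficient with support $S$ contributes only to labels supported within $S$, and*
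$$\|\mathcal L\|_{B_1}\le\|x\|\le2\cdot5^k\|\mathcal L\|_{B_1}.$$
*Moreover, $(\bigotimes_ic_{O_iR_i})(\mathcal L)$ equals $x_{(O,R)}$ if $(O,R)$ is a label, and equals zero if $O=I$.*

*Proof.* On one qubit, let $e_{OR}$ send $O$ to $R$ and the other Paulis to zero. The identity map and the fifteen maps $e_{OR}$ with $(O,R)\ne(I,I)$ form a basis. The coordinates of $\Psi^\dagger$ in this basis are $c_{II}(\Psi)$ and the $c_{OR}(\Psi)$.

Expand $\mathcal L^\dagger$ in the tensor product basis. The basis element indexed by $(O,R)$ sends $I$ to $[O=I]R$. Since $\mathcal L^\dagger(I)=0$, the elements with $O=I$ have coefficient zero.

The one-qubit map $X\mapsto QXP$ has coordinates of total magnitude at most $5$, and it is the identity when $P=Q=I$. So each term of (1.1) expands within its own support, with total magnitude at most $2\cdot5^k$.

Conversely, $e_{OR}$ is the adjoint of $\rho\mapsto\frac14\sum_POPR\rho P$. Hence $E_a$ is the adjoint of a trace-annihilating map $\rho\mapsto\sum\chi_{P,Q}P\rho Q$ on $S_a$ with $\sum|\chi_{P,Q}|\le1$. Such a map has the form (1.1), uniquely, with $D_{P,Q}=\chi_{P,Q}$ and $\alpha_P=\chi_{P,I}-\chi_{I,P}$. This gives the inverse map and the first inequality. ∎

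### 2.2 Normalization

In Sections 3–5 we rescale time so that $g=1/(2\cdot5^k)$. Let $y$ be the coordinate vector of the true Lindbladian. It is real, because $\mathcal L$ preserves Hermiticity, and $\|y\|\le1$.

By Lemma 2.1 and the approximate degree bound, $y$ is the sum of a vector with at most $16^kd$ nonzero entries per site and a vector of norm at most $\varepsilon/100$. So for every site $i$ and every $\sigma>0$,
$$\sum_{a:\,i\in S_a}\min(|y_a|,\sigma)\le16^kd\sigma+\varepsilon/100.\tag{2.1}$$

## 3 Positivity and output supports

For a label $a$, let
$$y_a^{\downarrow}=\max\{|y_b|:S_b=S_a,\ V_b\subsetneq V_a\},$$
where an empty maximum is zero. The next lemma is the source of the speedup.

**Lemma 3.1 (Splitting an output).** *Let $a=(O,R)$ be a label, and partition $V_a$ into nonempty sets $V_1,V_2$. Let $\mathcal P$ be the set of pairs $(P,Q)$ with $PQ\propto OR$, $V_1\subseteq S_P$ and $V_2\subseteq S_Q$. Then*
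$$|y_a|\le2^k\sum_{(P,Q)\in\mathcal P}|D_{P,Q}|+2^ky_a^\downarrow.$$
*Every pair in $\mathcal P$ satisfies $S_a\subseteq S_P\cup S_Q$.*

*Proof.* Consider the product functional $\varphi=\bigotimes_i\varphi_i$, where
$$
\varphi_i(\Psi)=\begin{cases}
\overline{\operatorname{tr}}(O_i\Psi(R_i))-\overline{\operatorname{tr}}\,\Psi(O_iR_i)&i\in V_1,\\
\overline{\operatorname{tr}}(O_i\Psi(R_i))-\overline{\operatorname{tr}}\,\Psi(R_iO_i)&i\in V_2,\\
\overline{\operatorname{tr}}\,\Psi(R_i)&i\notin V_a.
\end{cases}
$$
We evaluate $\varphi(\mathcal L)$ in two ways.

First apply $\varphi_i$ to $\rho\mapsto P_i\rho Q_i$. The result vanishes unless $P_iQ_i\propto O_iR_i$. It also vanishes if $i\in V_1$ and $P_i=I$, or if $i\in V_2$ and $Q_i=I$. Its magnitude is at most $2$ on $V_a$ and at most $1$ elsewhere.

Since $V_1$ and $V_2$ are nonempty, $\varphi$ annihilates all one-sided multiplications. This includes the commutators and anticommutators in (1.1). Therefore
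$$|\varphi(\mathcal L)|\le2^k\sum_{\mathcal P}|D_{P,Q}|.$$

Second, $\varphi_i=c_{O_iR_i}$ if $i\notin V_a$ or $O_i=R_i$. Otherwise $\varphi_i=c_{O_iR_i}-\omega_ic_{IW_i}$, where $|\omega_i|=1$ and $W_i\propto O_iR_i$ is a non-identity Pauli. Expand the product and apply Lemma 2.1. Then $\varphi(\mathcal L)$ equals $y_a$ plus fewer than $2^k$ terms, each a phase times some $y_b$ with $S_b=S_a$ and $V_b\subsetneq V_a$. This proves the inequality.

For the last claim, $V_a\subseteq S_P\cup S_Q$ by definition. If $i\in S_a\setminus V_a$, then $P_iQ_i\propto R_i\ne I$. ∎

**Definition 3.2 (Cover).** A *$\sigma$-cover* is a pair $(\mathcal V,\mathcal S_0)$ of families of sets of size at most $k$ such that
$$|y_a|\le6^k\sigma+2^ky_a^\downarrow\qquad\text{whenever }V_a\notin\mathcal V\text{ and }S_a\notin\mathcal S_0.$$

The algorithm will search the outputs in $\mathcal V$ and always include the supports in $\mathcal S_0$. Induction on $|V_a|$ shows that, for a $\sigma$-cover and any label with $S_a\notin\mathcal S_0$,
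$$|y_a|\le C\big(\sigma+\max\{|y_b|:S_b=S_a,\ V_b\in\mathcal V\}\big).\tag{3.1}$$

For a nonempty set $U$, define its *jump rate*
$$\Gamma_U=\sum_{P:\,U\subseteq S_P}D_{P,P}.$$
Jump rates lie in $[0,1]$, do not increase as $U$ grows, and satisfy $\sum_U\Gamma_U\le2^kn$. Call $U$ *$\theta$-heavy* if $U=\emptyset$ or $\Gamma_U\ge\theta$.

**Corollary 3.3 (Three covers).** *After sets larger than $k$ are discarded, each of the following is a $\sigma$-cover.*

1. *$\mathcal V=\{U\cup U'\cup\{j\}:U,U'\in\mathcal H,\ j\in[n]\}$ and $\mathcal S_0=\emptyset$, where $\mathcal H$ contains all $\sigma$-heavy sets.*
2. *$\mathcal V$ is the family of singletons and $\mathcal S_0=\{U\cup U':U,U'\in\mathcal H\}$, where $\mathcal H$ contains all $\sigma^2$-heavy sets.*
3. *$\mathcal V$ is the family of singletons and $\mathcal S_0$ contains every subset of the support of every nonzero $D_{P,Q}$.*

*Proof.* Within $\mathcal P$, each of $P,Q$ determines the other. Positivity gives $|D_{P,Q}|^2\le D_{P,P}D_{Q,Q}$. So for nonempty sets $A,B$, Cauchy–Schwarz gives
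$$\sum_{(P,Q)\in\mathcal P:\ A\subseteq S_P,\ B\subseteq S_Q}|D_{P,Q}|\le\sqrt{\Gamma_A\Gamma_B}.\tag{3.2}$$

For the first cover, suppose $V_a\notin\mathcal V$. Then $V_a$ is not $\sigma$-heavy. Take a maximal heavy $U\subset V_a$ and a site $j\in V_a\setminus U$. By maximality, $V_1=U\cup\{j\}$ is not heavy. Neither is $V_2=V_a\setminus V_1$, since otherwise $V_a\in\mathcal V$. In particular $V_2\ne\emptyset$. Apply Lemma 3.1, and (3.2) with $(A,B)=(V_1,V_2)$.

For the other two covers, $V_a\notin\mathcal V$ means $|V_a|\ge2$, and we split $V_a$ arbitrarily.

For the second cover, group the pairs in $\mathcal P$ by $A=S_P\cap S_a$ and $B=S_Q\cap S_a$. There are at most $3^k$ groups, and each has $A\cup B=S_a$. If $S_a\notin\mathcal S_0$, one of $A,B$ has rate below $\sigma^2$. So (3.2) bounds each group by $\sigma$.

For the third cover, $S_a\notin\mathcal S_0$ forces $D_{P,Q}=0$ throughout $\mathcal P$. ∎

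## 4 Series expansions

For a real vector $z$, define the *moments*
$$m_z(O,R)=\overline{\operatorname{tr}}\big(R\,e^{\mathcal G_z}(O)\big).$$
Then $m_{ty}(O,R)=\overline{\operatorname{tr}}(Oe^{t\mathcal L}(R))$ and $m_z(I,R)=[R=I]$.

Let $|X|_1$ be the total magnitude of the Pauli coefficients of $X$. We have $|\mathcal G_z(Q)|_1\le|S_Q|\|z\|$, and each application of $\mathcal G_z$ adds at most $k$ sites. So for $|S_O|\le k$,
$$|\mathcal G_{z_\ell}\cdots\mathcal G_{z_1}(O)|_1\le\ell!\,k^\ell\prod_{j=1}^\ell\|z_j\|.\tag{4.1}$$
In particular, $\sum_R|m_z(O,R)|\le2$ when $\|z\|\le1/(2k)$.

### 4.1 Cluster expansion of cumulants

The *cumulant* of a label $a=(O,R)$ is
$$\kappa_z(a)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}m_z(O_B,R_B),\tag{4.2}$$
where $\pi$ ranges over partitions of $S_a$. This is the coefficient of $\prod_{i\in S_a}\xi_i$ in the formal series $\log\sum_{B\subseteq S_a}m_z(O_B,R_B)\prod_{i\in B}\xi_i$. It therefore vanishes if the moments factorize across a nontrivial bipartition of $S_a$.

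**Lemma 4.1 (Cumulants are nearly linear).** *If $\|z\|,\|z'\|\le r\le1/(6k^2)$, then*
$$\|\kappa_z-\kappa_{z'}-(z-z')\|\le Cr\|z-z'\|.$$

*Proof.* Expand $\kappa_z(a)$ in monomials $z^\mu$, where $\mu$ is a multi-index.

*Size of the coefficients.* Each $E_b$ sends a Pauli to a Pauli or to zero. So the coefficient of $z^\mu$ in a moment has magnitude at most $1/\mu!$. In a product of at most $k$ moments it is at most $k^{|\mu|}/\mu!$. In $\kappa_z(a)$ it is thus at most $Ck^{|\mu|}/\mu!$.

*Which monomials appear.* Fix $\mu\ne0$ and set to zero the variables absent from $z^\mu$. Then $e^{\mathcal G_z}$ is a tensor product of unital maps over the connected components of the hypergraph $\{S_b:\mu_b>0\}$, where uncovered sites count as components.

If $S_a$ meets two components, the cumulant vanishes. Otherwise it depends only on the variables in the component containing $S_a$. So $z^\mu$ can appear only if its hyperedges are connected and cover $S_a$.

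*The linear term.* The variable $z_b$ appears linearly only if $S_a\subseteq S_b$. In that case, for $B\subseteq S_a$, we have $E_b(O_B)=R_B$ exactly when $(O_B,R_B)=b$. This forces $B=S_a$ and $a=b$. Hence the linear part of $\kappa_z$ is $z$.

*Higher terms.* Fix a site $i$ and a degree $\ell\ge2$. A sum over $\mu$ weighted by $1/\mu!$ equals a sum over tuples $(b_1,\dots,b_\ell)$ weighted by $1/\ell!$. Each tuple covers at most $(16k\ell)^k$ labels $a$. Telescope $\prod z_{b_j}-\prod z'_{b_j}$ into $\ell$ products, each with one factor from $z-z'$.

A connected tuple covering $i$ admits a rooted tree on $[\ell]$ in which the root's support contains $i$ and adjacent supports intersect. There are $\ell^{\ell-1}$ rooted trees. For a fixed tree and a fixed telescoped product, summing magnitudes from the leaves inward gives at most $(kr)^{\ell-1}\|z-z'\|$. The total at site $i$ is therefore at most
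$$\sum_{\ell\ge2}Ck^\ell(16k\ell)^k\frac{\ell^\ell}{\ell!}(kr)^{\ell-1}\|z-z'\|\le C\sum_{\ell\ge2}\ell^k(ek^2r)^{\ell-1}\|z-z'\|.$$
Since $ek^2r<1/2$, this is at most $Cr\|z-z'\|$. ∎

**Remark 4.2.** Passing to cumulants matters here. Lemma 4.1 of [LTW26] asserts an analogous bound, uniform in $n$, for raw local Fourier coefficients. As stated, it fails for independent bit flips.

To see this, let qubit $i$ flip at rate $x_i$. The coefficient at $(X_iX_j,X_iX_j)$ is $p_ip_j$, where $p_i=(1-e^{-2x_it})/2$. Set all $x_i=g$ and differentiate in the all-ones direction, which has $B_1$-norm one. The pair coefficients at site $i$, divided by $t$, then contribute $2(n-1)p_ie^{-2gt}$, which is unbounded in $n$. We therefore use no lemma from [LTW26], and Theorem 1.2(d) supplies an independent proof of its main guarantee.

### 4.2 Estimating the series

An *$\eta$-sketch* of the row $m_z(O,\cdot)$ is a vector $\widetilde m$, indexed by Paulis of weight at most $k$, that has $O(1/\eta)$ nonzero entries and satisfies
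$$|\widetilde m(R)-m_z(O,R)|\le\eta,\qquad|\widetilde m(R)|\le2|m_z(O,R)|.$$
When the row has total magnitude at most $2$, estimates with error $\eta/3$ give a sketch by deleting those below $2\eta/3$.

**Lemma 4.3 (Rows of a known generator).** *Let $\|z\|\le1/(2k)$. After preprocessing in time nearly linear in $n$ and the number of nonzero entries of $z$, an $\eta$-sketch of any row with $|S_O|\le k$ can be computed in time $\eta^{-2}\operatorname{polylog}(n/(\eta\delta))$, with failure probability $\delta$.*

*Proof.* Draw $\ell\ge0$ with probability $2^{-\ell-1}$ and start from $Q=O$. At step $j=1,\dots,\ell$, list the sites of $Q$ in $kj$ slots and pick a slot uniformly. If it holds site $i$, pick a label $b$ with $i\in S_b$ with probability $2k|z_b|$. If $i$ is the first site of $V_b$ and $E_b(Q)\ne0$, replace $Q$ by $E_b(Q)$. In every other case, stop and return zero.

At step $j$, each label with $E_b(Q)\neq0$ is applied with probability $2|z_b|/j$. So a completed path has probability $\prod_j|z_{b_j}|/(2\,\ell!)$. Returning $2Q\prod_j\operatorname{sgn}z_{b_j}$ is thus an unbiased estimator of $e^{\mathcal G_z}(O)$.

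By (4.1), discarding $\ell>\lceil\log_2(6/\eta)\rceil$ causes bias at most $\eta/6$. By Hoeffding's inequality, $O(\eta^{-2}\log(n/\delta))$ samples then give error $\eta/3$ on all Paulis of weight at most $k$. ∎

We call this routine $\operatorname{poly}(nM)$ times, always with fresh randomness. We choose $\delta$ so that all calls succeed with probability $0.999$, and assume from now on that they do.

**Lemma 4.4 (From moments to cumulants).** *Let $\|z\|\le1/(2k)$. From $\eta$-sketches of the rows $O_B$, for all nonempty $B\subseteq S_O$, one can compute in time $\widetilde O(\eta^{-2})$ a sparse vector within $C\eta$ of $\kappa_z(O,R)$ on every label $(O,R)$.*

*Proof.* A term of (4.2) vanishes unless every block meets $S_O$. Each remaining term is specified by a partition $V_1,\dots,V_j$ of $S_O$ and Paulis $R_1,\dots,R_j$ for which the sets $V_l\cup S_{R_l}$ are disjoint.

For each partition of $S_O$, multiply the corresponding sketches one at a time, discarding partial products of magnitude below $\eta$. Each sketch has total magnitude at most $4$, so at most $4^k/\eta$ partial products survive each step. Keep the final products whose supports are disjoint and form a label, and add them with the weights in (4.2).

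A discarded product would have had final magnitude at most $4^k\eta$. Replacing moments by sketches changes each product by at most $C\eta$. Each label has $O(1)$ terms, which gives the error bound. ∎

## 5 Algorithm

Let $t\le1/(64k^2)$ and $c_1\le1$ be positive constants, depending only on $k$, to be fixed in Proposition 5.5. Set
$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad \varepsilon_j=2^{-j},\qquad\sigma_j=c_1\varepsilon_j/d,\qquad\sigma_*=\sigma_{J-1}=\Theta(1/M).$$
We first describe the two kinds of experiments and then the iteration that uses them.

### 5.1 Rows of the unknown channel

We use the following property of binary BCH codes [DORS08, Section 6.3]. For fixed $k$ there is an explicit linear map $\operatorname{syn}:\mathbb F_2^{2n}\to\mathbb F_2^{O(\log n)}$ such that the support of any vector of weight at most $2k$ can be recovered from its image in time $\operatorname{polylog}n$.

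**Lemma 5.1.** *There is a non-adaptive set of $O(\eta^{-2}\log n)$ Pauli experiments of duration $t$ such that, with probability $0.999$, the following hold for all $O,R$ of weight at most $k$.*

1. *$m_{ty}(O,R)$ can be estimated to error $\eta/3$ in time $\widetilde O(\eta^{-2})$.*
2. *An $\eta$-sketch of $m_{ty}(O,\cdot)$ can be computed in time $\widetilde O(n^\nu\eta^{-4})$.*

*Proof.* Let $\xi(R)\in\mathbb F_2^{2n}$ be the binary encoding of $R$. For $w\in\mathbb F_2^{2n}$, let $G_w$ be the Pauli with $G_wRG_w=(-1)^{w\cdot\xi(R)}R$ for all $R$.

A *query at $w$* takes the $+1$ eigenstates of independent uniformly random axes and prepares their image under $G_w$. It evolves this state for time $t$ and measures in independent uniformly random bases. Let $Y_O$ be $3^{|S_O|}$ times the product of the outcomes on $S_O$ if the bases match $O$ there, and zero otherwise. Then $|Y_O|\le3^k$ and
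$$\mathbb E\,Y_O=F_O(w):=\sum_R3^{-|S_R|}m_{ty}(O,R)(-1)^{w\cdot\xi(R)}.$$
Item 1 follows from queries at uniformly random points and Hoeffding's inequality.

For item 2, it suffices to list the frequencies $\xi$ of weight at most $2k$ with $|\widehat F_O(\xi)|\ge\eta':=3^{-k}\eta$, and then apply item 1 to the list. Note that $|F_O|\le1$, so $\sum_\xi\widehat F_O(\xi)^2\le1$.

Cut $\operatorname{syn}$ into $q=O(1)$ blocks $\operatorname{syn}_j$, each of at most $\lceil\frac\nu2\log_2n\rceil$ bits. Let $b$ be the least integer with $2^b\ge50qn^{\nu/2}/\eta'^2$. One *trial* draws a uniformly random linear map $H:\mathbb F_2^{2n}\to\mathbb F_2^b$ and a uniformly random point $w_0$. For each $j$, it queries $w_0+(H,\operatorname{syn}_j)^{\mathsf T}u$ for $C\eta^{-2}\log n$ uniformly random $u$. The average of $Y_O(-1)^{u\cdot(p,v)}$ estimates
$$Z_j(p,v)=\sum_{\xi:\ H\xi=p,\ \operatorname{syn}_j\xi=v}\widehat F_O(\xi)(-1)^{w_0\cdot\xi}.$$
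For each $p$, let $v_j$ maximize the magnitude of this estimate. Decode $(v_1,\dots,v_q)$, and list the result if it encodes a Pauli of weight at most $k$. This takes time $\widetilde O(2^bn^{\nu/2}\eta^{-2})$.

Fix a target frequency $\xi_0$ and put $p=H\xi_0$. Let $Z_j'(v)$ be $Z_j(p,v)$ with the term $\xi_0$ removed. Averaging over $w_0$ and then $H$ gives $\mathbb E\sum_vZ'_j(v)^2\le2^{-b}$. By Markov's inequality, all $|Z_j'(v)|$ are at most $\eta'/5$, except with probability $n^{-\nu/2}/2$. By Hoeffding's inequality, the same holds for all sampling errors at this $p$.

On these events, the correct block value has an estimate of magnitude at least $3\eta'/5$, and every other value has at most $2\eta'/5$. So a trial misses $\xi_0$ with probability at most $n^{-\nu/2}$. A constant number of independent trials allows a union bound over the at most $(4n)^{2k}$ pairs $(O,R)$. ∎

### 5.2 Jump rates

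A *flip experiment* of duration $s$ prepares a uniformly random product of Pauli eigenstates, evolves it, and measures in the preparation bases. For nonempty $U$ with $|U|\le k$, put
$$f_x(s)=\frac1s\Big(\frac34\Big)^{|U|}\sum_{O:\,S_O\subseteq U}\Big(-\frac13\Big)^{|S_O|}m_{sx}(O,O).$$
The sum vanishes at $s=0$, so $f_x$ is a power series.

Let $v_i$ and $v_i'$ be the prepared and measured signs. Expanding $\prod_{i\in U}(1-v_iv'_i)/2$ gives
$$\Pr[\text{every qubit of }U\text{ flips}]=(2/3)^{|U|}\,s\,f_y(s).\tag{5.1}$$

By (1.1), $\overline{\operatorname{tr}}(O\mathcal L(O))=\sum_PD_{P,P}(\langle P,O\rangle-1)$, where $\langle P,O\rangle=\pm1$ is the commutation sign. The factor $1-\frac13\sum_{O_i\ne I}\langle P_i,O_i\rangle$ is $0$ if $P_i=I$ and $4/3$ otherwise. Hence
$$f_y(0)=\Gamma_U.$$

For $\|x\|\le2$, telescoping in (4.1) shows that the coefficient of $s^\ell$ in $f_y-f_x$ has magnitude at most
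$$C(4k)^\ell\|x-y\|.\tag{5.2}$$
Taking $x=0$ gives $|f_y(s)-\Gamma_U|\le Cs$ for $s\le t$.

Call $\widehat\Gamma_U$ a *$\theta$-estimate* if $|\widehat\Gamma_U-\Gamma_U|\le(\Gamma_U+\theta)/4$.

**Lemma 5.2 (Extrapolating the residual).** *Let $K=\lceil\log_2(C'd)\rceil$ for a large enough constant $C'$. Let $h\le1/4$ satisfy $1/h=O(\log^2(2d))$, and put $W=9^{K\sqrt h}$. There is a non-adaptive set of $O(W^2M^2\log n)$ flip experiments, with durations in $[ht,t]$, for which the following holds with probability $0.999$. For any $j<J$, given $x$ with $\|x-y\|\le\varepsilon_j$, a $\sigma_j$-estimate of any $\Gamma_U$ can be computed in time $\widetilde O(W^2M^2)$.*

*Proof.* Let $s_0,\dots,s_K$ be the extremal points of the Chebyshev polynomial $T_K$, mapped affinely to $[ht,t]$. Let $w_r$ be the Lagrange weights for evaluation at $0$. Their signs alternate, so
$$1\le W_0:=\sum_r|w_r|=T_K\Big(\frac{1+h}{1-h}\Big)\le\Big(\frac{1+\sqrt h}{1-\sqrt h}\Big)^K\le W\le3^K.$$

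*Sampling error.* Each experiment picks $r$ with probability $|w_r|/W_0$ and runs for time $s_r$. Define
$$X_U=W_0\operatorname{sgn}(w_r)\,(3/2)^{|U|}\,[\text{every qubit of }U\text{ flips}]/s_r.$$
By (5.1) and the bound $f_y(s)\le\Gamma_U+Cs$,
$$\mathbb EX_U=\sum_rw_rf_y(s_r),\qquad|X_U|\le CW/h,\qquad\mathbb EX_U^2\le CW^2(\Gamma_U/h+1).$$
By Bernstein's inequality, the mean $\overline X_U$ of $N$ samples deviates by more than $(\Gamma_U+\sigma_*)/16$ with probability at most
$$2\exp\big(-cN\min(h\sigma_*,\sigma_*^2)/W^2\big).$$
Since $\sigma_*\le1/d$, we have $h\ge c\sigma_*$. So $N=CW^2\sigma_*^{-2}\log n$ suffices for all $U$ simultaneously. This event does not depend on $x$.

*Bias.* Given $x$, output
$$\widehat\Gamma_U=\overline X_U-\sum_rw_rf_x(s_r)+f_x(0).$$
Evaluate the middle sum to error $\sigma_j/16$ using Lemma 4.3 with accuracy $ch\sigma_j/W$. The last term involves only $O(1)$ coordinates of $x$.

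The weights are exact on polynomials of degree $K$, and $4kt\le1/16$. So (5.2) bounds the extrapolation error for $f_y-f_x$ by $C(3/16)^K\varepsilon_j\le\sigma_j/16$. The three errors sum to at most $(\Gamma_U+\sigma_j)/4$. ∎

**Lemma 5.3 (Short experiments).** *Let $\theta\le1$. With probability $0.999$, $O(\theta^{-2}\log n)$ flip experiments of duration $c\theta$ give $\theta$-estimates of all $\Gamma_U$. Each estimate takes time $\widetilde O(\theta^{-2})$ to compute.*

*Proof.* Take $s=c\theta$ and average $(3/2)^{|U|}[\text{every qubit of }U\text{ flips}]/s$. The bias is at most $Cs\le\theta/8$. The variable is bounded by $C/\theta$ and has second moment at most $C(\Gamma_U/\theta+1)$. Bernstein's inequality gives sampling error at most $(\Gamma_U+\theta)/8$ for all $U$. ∎

**Lemma 5.4 (Listing heavy sets).** *Let $\theta\le1$. From $O(n^2/\theta)$ $\theta$-estimates, one can find a family $\mathcal H$ of size $O(n/\theta)$ that contains every $\theta$-heavy set.*

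*Proof.* Accept $\emptyset$. Test every one-site extension $U$ of each accepted set of size below $k$, and accept $U$ if $\widehat\Gamma_U\ge\theta/2$. A tested heavy set is always accepted, and subsets of heavy sets are heavy. So all heavy sets are found.

Every accepted nonempty set has $\Gamma_U\ge\theta/5$. There are thus at most $5\cdot2^kn/\theta$ of them. ∎

### 5.3 The algorithm and proof of correctness

Let $\operatorname{soft}_\sigma(v)=\operatorname{sgn}(v)\max(|v|-\sigma,0)$.

> **Algorithm 1.** Perform the experiments of Lemma 5.1 with $\eta=ct\sigma_*$, together with any flip experiments needed for the covers. Set $x=0$. For $j=0,\dots,J-1$, write $\sigma=\sigma_j$ and $u=x+(\kappa_{ty}-\kappa_{tx})/t$, and do the following.
>
> 1. Construct a $\sigma$-cover $(\mathcal V,\mathcal S_0)$.
> 2. For each $O$ with $S_O\in\mathcal V$, compute a sparse estimate $\widetilde u(O,\cdot)$ with entrywise error at most $\sigma/2$. Set $\mathcal S=\mathcal S_0\cup\{S_a:V_a\in\mathcal V,\ |\widetilde u_a|>\sigma\}$.
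> 3. For each label with $S_a\in\mathcal S$, compute an estimate $\widehat u_a$ with error at most $\sigma/2$, and set $x_a^+=\operatorname{soft}_\sigma(\widehat u_a)$. Set the other entries of $x^+$ to zero, and replace $x$ by $x^+$.
>
> Output the coefficients that correspond to $x$ under Lemma 2.1.

While $\|x\|\le2$, step 2 is implemented by Lemmas 4.3, 4.4 and 5.1(2). Step 3 is implemented by (4.2) and Lemmas 4.3 and 5.1(1).

**Proposition 5.5 (Each round halves the error).** *For small enough constants $t$ and $c_1$, if $\|x-y\|\le\varepsilon_j$, then $\|x^+-y\|\le\varepsilon_j/2$. Moreover, both $\mathcal S\setminus\mathcal S_0$ and the support of $x^+$ have size $O(n/\sigma_j)$.*

*Proof.* By Lemma 4.1, $u=y+\zeta$ with $\|\zeta\|\le Ct\varepsilon_j$. Put $Z_S=\sum_{b:\,S_b=S}|\zeta_b|$. We claim that every label satisfies
$$|x_a^+-y_a|\le\min(|y_a|,C\sigma)+CZ_{S_a}.\tag{5.3}$$

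Suppose $S_a\in\mathcal S$. If $|v-y_a|\le\sigma$, then $\operatorname{soft}_\sigma(v)$ lies between $0$ and $y_a$ and is within $2\sigma$ of $y_a$. Apply this to $v=\widehat u_a-\zeta_a$. Since $\operatorname{soft}_\sigma$ is $1$-Lipschitz, (5.3) follows.

Suppose instead that $S_a\notin\mathcal S$, so $x^+_a=0$. Every label $b$ with $S_b=S_a$ and $V_b\in\mathcal V$ has $|\widetilde u_b|\le\sigma$, and hence $|y_b|\le2\sigma+Z_{S_a}$. By (3.1), $|y_a|\le C\sigma+CZ_{S_a}$, which gives (5.3).

Now sum (5.3) over the labels at a site. Each support carries at most $16^k$ labels, so (2.1) gives
$$\|x^+-y\|\le Cc_1\varepsilon_j+\varepsilon/100+Ct\varepsilon_j.$$
Here $C$ depends only on $k$, and $\varepsilon<\varepsilon_j$. Choose $c_1,t\le1/(5C)$.

Finally, every label with $|\widetilde u_a|>\sigma$ or $x_a^+\ne0$ has $|u_a|>\sigma/2$. Since $\|u\|\le2$, there are at most $4n/\sigma$ such labels. ∎

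### 5.4 Sample and time complexity analysis

*Proof of Theorems 1.1 and 1.2.* The estimation events above hold together with probability at least $0.99$. We condition on them, and abort any run that exceeds the stated runtime.

Initially $\|x-y\|\le1=\varepsilon_0$. The invariant $\|x-y\|\le\varepsilon_j$ is what Lemma 5.2 requires in round $j$, and Proposition 5.5 preserves it. After $J$ rounds, Lemma 2.1 gives
$$\|\widehat{\mathcal L}-\mathcal L\|_{B_1}\le\|x-y\|\le\varepsilon.$$

Lemma 5.1 uses $O(M^2\log n)$ experiments of constant duration. Apart from constructing the cover, a round takes time
$$\widetilde O\big(|\mathcal V|\,n^\nu M^4+(n+|\mathcal S|)M^2\big),\qquad|\mathcal S|\le|\mathcal S_0|+O(nM).$$
It remains to choose the covers.

- **Theorem 1.1.** Use Lemma 5.2 with $h=1/(4K^2)$, so that $W=3$. Then apply Lemma 5.4 and Corollary 3.3(1). This adds $O(M^2\log n)$ experiments with durations between $\Omega(1/\log^2(2d))$ and $O(1)$. Listing the heavy sets takes time $\widetilde O(n^2M^3)$, and $|\mathcal V|=O(n^3M^2)$.
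- **Variant (a).** Do the same with $h=(\beta/7)^2$. Then $W^2\le2^{\beta K}=O(d^\beta)$, and all durations are constant.
- **Variant (b).** Use Lemmas 5.3 and 5.4 with $\theta=\sigma_*^2$, and Corollary 3.3(2). This adds $O(M^4\log n)$ experiments of duration $\Theta(M^{-2})$, so their total duration is $O(M^2\log n)$. Listing takes time $\widetilde O(n^2M^6)$. Here $|\mathcal V|=n$ and $|\mathcal S_0|=O(n^2M^4)$, and we take $\nu\le1$.
- **Variant (c).** Use Corollary 3.3(3), with $|\mathcal V|=n$ and $|\mathcal S_0|=O(n)$.
- **Variant (d).** Take $\mathcal V=\emptyset$, and let $\mathcal S_0$ contain all sets of size at most $k$.

In every case, all experiments are chosen before any outcome is seen. Undoing the normalization multiplies durations by $\Theta(1/g)$, which gives the stated bounds. ∎

## 6 Lower bounds

### 6.1 The number of experiments

We prove Theorem 1.3.

**Hard instance.** Number the qubits $0,\dots,n-1$ and put
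$$p=d-1,\qquad m=\lfloor(n-1)/p\rfloor,\qquad u=3\varepsilon/p.$$
Fix $p$ disjoint blocks of $m$ qubits, none containing qubit $0$. Let $T$ contain one uniformly random qubit from each block. With $\mathcal D_P(\rho)=P\rho P-\rho$, define
$$\mathcal L_\emptyset=g\sum_i\mathcal D_{Z_i},\qquad\mathcal L_T=\mathcal L_\emptyset+u\sum_{i\in T}\big(\mathcal D_{Z_0Z_i}-\mathcal D_{Z_0}-\mathcal D_{Z_i}\big).$$
Since $pu\le g/2$, these are valid Lindbladians with norm $g$ and degree at most $d$. Their coefficients $D_{Z_0,Z_0}$ differ by $3\varepsilon$, so a learner must distinguish $\mathcal L_\emptyset$ from a random $\mathcal L_T$.

**One call.** The channel $e^{s\mathcal L_T}$ applies $Z$ to a random set of qubits. Let $\chi_i=-1$ on this set and $\chi_i=1$ elsewhere. Each term acts a Poisson number of times, so with $\mu=e^{-2gs}$,
$$\mathbb E_T\prod_{i\in A}\chi_i=\mu^{|A|}\exp\big(4us\,|A\cap T|\,[0\in A]\big).$$

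Under $\mathcal L_\emptyset$, the functions $\phi_A=\prod_{i\in A}\frac{\chi_i-\mu}{\sqrt{1-\mu^2}}$ form an orthonormal basis. Put
$$a=(e^{4gs}-1)^{-1/2},\qquad b=a(e^{4us}-1).$$
The moment formula gives $\mathbb E_T\phi_{\{0\}\cup B}=ab^{|B|}$ for nonempty $B\subseteq T$. It gives $\mathbb E_T\phi_A=0$ for every other nonempty $A$.

Let $\ell_T$ be the likelihood ratio of $\chi$ with respect to $\mathcal L_\emptyset$. With $r=|T\cap T'|$, Parseval's identity yields
$$\mathbb E_\emptyset[\ell_T\ell_{T'}]=1+a^2\big((1+b^2)^r-1\big).$$
Convexity of the exponential gives $ab\le u/g$ and $e^{4us}-1\le\frac{2u}g(e^{2gs}-1)$. The second inequality implies $b^2\le4u^2/g^2$, and so $rb^2\le1$. Therefore, for every $s>0$,
$$\mathbb E_\emptyset[\ell_T\ell_{T'}]\le1+2ra^2b^2\le\exp(2ru^2/g^2).\tag{6.1}$$

**Many calls.** Add the sampled patterns $\chi$ to the learner's classical record. Given the earlier record, the learner's state and next choice do not depend on $T$. So the likelihood ratio of the whole record is the product of the one-call ratios.

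Apply (6.1) conditionally, one call at a time, and put $\vartheta=2Nu^2/g^2$. For independent $T,T'$, the overlap $r$ is binomial with parameters $p$ and $1/m$. The $\chi^2$-divergence $\Delta$ of the mixture from the null therefore satisfies
$$1+\Delta\le\mathbb E\,e^{\vartheta r}\le\exp\big(p(e^\vartheta-1)/m\big).$$
Success probability $0.99$ forces total variation distance at least $0.98$. Hence $\Delta\ge4(0.98)^2>e-1$, and so $\vartheta\ge\log(1+m/p)$. That is,
$$N\ge\frac{g^2p^2}{18\varepsilon^2}\log\Big(1+\frac mp\Big).$$
Since $p\ge d/2$ and $m/p\ge n/(4d^2)$, the theorem follows. ∎

### 6.2 A computational obstruction

In the *planted triple problem* with bias $\rho$, one receives samples $x\in\{\pm1\}^n$ with probabilities $2^{-n}(1+\rho\prod_{i\in T}x_i)$. The goal is to find the hidden three-element set $T$. This is a form of sparse noisy parity. Fast matrix multiplication improves on exhaustive search for such problems [Val15], but we know of no quadratic-time algorithm.

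**Proposition 6.1.** *For each $t_0\in(0,1]$ there is $c>0$ such that the following holds for $0<\tau\le c$. Suppose an algorithm learns every $3$-local Lindbladian with $\|\mathcal L\|_{B_1}\le2$ and degree at most $10$, to entrywise error $\tau/2$ with probability $0.99$. Suppose it uses $N\le c\tau^{-4}$ Pauli experiments of duration at least $t_0$, and classical time $\mathcal T$. Then the planted triple problem with bias $\rho=6\tau/t_0^2$ can be solved with probability $0.9$, from $N$ samples, in time $O(\mathcal T+nN)$.*

*Proof.* Write $Z_B=\prod_{i\in B}Z_i$. Take the Hamiltonian $\tau Z_T$, the jump operators $Z_j+\mathrm i\tau Z_{T\setminus\{j\}}$ for $j\in T$, and the jump operators $Z_j$ for $j\notin T$. This Lindbladian meets the norm and degree bounds. Its only nonzero coherent coefficient is $\alpha_{Z_T}$, of magnitude $2\tau$, so learning it reveals $T$.

Index the computational basis by $v\in\{\pm1\}^n$. For a matrix element $|v\rangle\langle v'|$, put $\delta=(v-v')/2$ and $\mu=e^{-2s}$. Expanding $\prod_{i\in T}(v_i-v_i')$ shows that evolution for time $s$ multiplies this element by
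$$\mu^{\|\delta\|_1}\exp\Big(-8\mathrm i\tau s\prod_{i\in T}\delta_i-2\tau^2s\,e(\delta)\Big).$$
Here $e(\delta)$ counts the pairs in $T$ on which exactly one $\delta_i$ is nonzero.

Identify $\{0,\pm1\}$ with $\mathbb Z_3$. Fourier inversion writes the channel as a combination of conjugations by the product unitaries $\bigotimes_je^{\mathrm i\pi\theta_jZ_j/3}$, for $\theta\in\{0,\pm1\}^n$. Uniformly for $s\ge t_0$, the weights are
$$p_0(\theta)\Big(1+\rho_s\prod_{i\in T}\theta_i+O(\tau^2)\Big),\qquad\rho_s=8\cdot3^{3/2}\,\tau s\Big(\frac\mu{1-\mu}\Big)^3\le\rho.$$
Here $p_0$ is the product distribution that gives each of $\pm1$ probability $(1-\mu)/3$.

The error term is uniform because, on the three sites of $T$, the Taylor remainder of the multiplier is $O(\mu\tau^2(s+s^2))=O(\tau^2)$, and $1-\mu$ is bounded below. The weights are real, and for small $\tau$ they form a probability distribution.

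Now take a planted sample, and replace it by a uniform one with probability $1-\rho_s/\rho$. Set each coordinate to zero independently with probability $(1+2\mu)/3$. The result has law $p_0(\theta)(1+\rho_s\prod_{i\in T}\theta_i)$, which is within relative entropy $O(\tau^4)$ of the true weights.

Given $\theta$, a Pauli experiment can be simulated in time $O(n)$. By the chain rule and Pinsker's inequality, the whole simulation has total variation error $O(\sqrt{N\tau^4})$. This is below $0.09$ for small $c$. ∎
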